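\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algpseudocode}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\la{\lambda}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\def\cut{\mathrm{cut}}

\title{\bf The price of network privacy in learning with latent group sparsity via heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat flow on a network of explanatory variables lets a regression exploit groups that are never specified, and its locality has been suggested as an asset for privacy. We ask how much of the statistical gain survives when the information released about the network must be $\eps$-differentially private for its edges. We consider $k\to\infty$ large, mutually disconnected groups of equal size, whose non-zero Laplacian eigenvalues are all asymptotic to $\la$. With $N\to\infty$ random walk steps per node and $\eps\to0$, the answer depends only on $g=\lim N\log(1+\eps\la/2N)/\log k$. For orthogonal designs with $k^{o(1)}$ active groups, the ratio of the minimax risk to the risk of the lasso converges to
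\[
\Psi(g)=\sup_{0<x<1}\frac{x-gx(2-x)}{-\log(1-x)} .
\]
This is positive exactly when $g<1$. For $g>1$, the group lasso prediction rate is attained for every design, provided $N$ exceeds a constant multiple of $\log\log k$. Thus the critical privacy budget is $2\log k/\la$ when the whole network may be read, and at budgets of this order a logarithmic step count is necessary for any gain over the lasso. A lower bound with weaker constants covers adaptive exploration and approximate privacy. The optimal release is a Potts model observed at random resolutions; we do not claim that it can be sampled efficiently.
\end{abstract}

\section{Introduction}

Structural side information is one of the main resources of high dimensional statistics. It often takes the form of a network on the explanatory variables, whose communities tend to enter or leave a model together. Such a network may be more sensitive than the regression data, as when it records contacts between people or transactions between firms. Its owner may then be willing to publish only a summary that conceals each individual link.

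The value of the groups is well understood. Suppose that $p=km$ variables form $k$ groups of size $m$, and that $s\ll k$ groups, containing $q=sm$ variables, are active. With $n$ observations, noise level $\sigma$ and an orthogonal design, the lasso attains $(2+o(1))\sigma^2q\log(k/s)/n$, which is the minimax risk when the groups are unknown \citep{DJHS}. Known groups reduce this to the order $\sigma^2(q+s\log(k/s))/n$, which we call the group lasso rate (c.f. \citealp{LPGT}).

\citet{GM22} showed how to exploit groups that are only latent in a network with Laplacian $L$. Their penalty $\sum_v\sqrt{(e^{-tL}\beta^2)_v}$ is computed from a \emph{heat flow matrix}, which stores the end points of $B$ random walks from each node and is generated once, before the optimisation. On typical clustered networks they prescribe a logarithmic number of steps for each walk. They also point to privacy as a possible benefit of this limited access to the network, a suggestion that recurs in \citet{GM25}. The 2022 paper does not give a formal guarantee of this kind.

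In the present work, we determine how far that programme can be taken. We allow any processing of the walks that is $\eps$-differentially private for the edges, followed by any estimator. If the groups have spectral gap $\la$ and the walks make $N$ steps per node in total, the governing quantity is
\begin{equation}\label{eq:Gamma}
\Gamma=N\log\Big(1+\frac{\eps\la}{2N}\Big),
\end{equation}
with $\Gamma=\eps\la/2$ if the whole network may be read. Our setting is that of many large groups with nearly flat spectra, with $\eps\to0$ and $N\to\infty$. For orthogonal designs and $s=k^{o(1)}$, Theorem~\ref{thm:main} gives the minimax risk, including its leading constant, as a function of $\Gamma/\log k$. The risk has the order of the lasso rate as long as this ratio stays bounded below one. Above one, Theorem~\ref{thm:group} gives the group lasso rate, once $N$ exceeds a constant multiple of $\log\log k$.

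Locality therefore has a cost in privacy. The critical budget is $(2N/\la)(k^{1/N}-1)$, which grows rapidly as $N$ falls below $\log k$. At the optimal order of privacy, the logarithmic step count cannot be improved. Theorem~\ref{thm:robust} shows that, up to constants in the exponent, this obstruction persists under adaptive exploration and under $(\eps,\delta)$-privacy with small $\delta$.

\section{Differential privacy and its use on networks}

Differential privacy is due to \citet{DMNS}, and its edge version to \citet{NRS}. Work on private sparse regression usually protects the observations \citep{CWZ,GuCai}. Here it is the side information that is protected.

The closest results concern private community detection. See \citet{Seif} and \citet{Chen} for edge privacy in stochastic block models, \citet{HFP} for well-clustered graphs, and \citet{KZ} and \citet{MKLZ} for node privacy. These works bound the error of a clustering. An estimator of $\beta$ need not cluster at all: it can combine very ambiguous information on the groups with the responses, so that lower bounds for clustering do not apply to it. \citet{Epasto} give private algorithms for personalised PageRank, and \citet{BFGM} show that privacy and sublinear time can be incompatible for a problem about marginals. We are not aware of an earlier minimax analysis of regression with a private network of variables, or of the trade-off \eqref{eq:Gamma} as a necessary condition.

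Several of our tools are borrowed. The release combines the exponential mechanism \citep{MT} with amplification by subsampling \citep{KLNRS,BBG}. Its analysis rests on the balance of energy and entropy behind the first order transition of the mean-field Potts model (c.f. \citealp{BGJ}). The lower bound refines the packing method \citep{HT} by a converse to amplification, Lemma~\ref{lem:erase}, which holds for every processing of the walks. It then raises the signal strength gradually, in the spirit of the incremental channel of \citet{GSV} and the area theorems of coding theory \citep{MMU}.

\section{Laplacian geometry and private heat flow releases}

Let $V$ be a set of $p=km$ nodes. Let $\cG=\cG(k,m,\la,\kappa)$ be the class, assumed non-empty, of simple graphs on $V$ that have $k$ connected components of size $m$ and whose non-zero Laplacian eigenvalues lie in $[\la,(1+\kappa)\la]$. The components are the groups. An analyst observes
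\[
y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),
\]
where $X$ is a fixed design and $\beta$ lies in the set $\Theta_s(G)$ of vectors supported on at most $s$ groups of $G\in\cG$. We put $q=sm$. All the numerical parameters are public.

The graph is held by a curator, who publishes a random object $Z$ without seeing $y$. This release is \emph{$(\eps,\delta)$-private} if
\[
\P_G(Z\in E)\le e^{\eps}\,\P_{G'}(Z\in E)+\delta
\]
for all measurable $E$ and all graphs $G,G'$ on $V$ that differ in one edge, whether or not they lie in $\cG$. When $\delta=0$ we call it \emph{$\eps$-private}.

In a \emph{heat flow release}, the curator runs $B$ independent random walks with generator $-L$ from every node for time $t$, and $Z$ is any randomised function of the trajectories. One example is the heat flow matrix $H$, whose entry $H_{vj}$ is the end point of the $j$-th walk from $v$. We say that the release has \emph{step count} $N$ if $Bt\la\le N$. Indeed, on $\cG$ the expected number of jumps per node lies between $(1-1/m)Bt\la$ and $(1+\kappa)Bt\la$. The value $N=\infty$ stands for unrestricted access to $G$.

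The object of study is
\[
\mathcal R(\eps,N)=\inf_{Z}\ \inf_{\hat\beta}\ \sup_{G\in\cG}\ \sup_{\beta\in\Theta_s(G)}\E\|\hat\beta(Z,y)-\beta\|_2^2 ,
\]
where $Z$ ranges over the $\eps$-private releases with step count $N$. All parameters may depend on $k$, and we work in the regime
\begin{equation}\label{eq:A}
k,m,N\to\infty,\qquad \kappa,\eps\to0,\qquad \Gamma/\log k\to g\in[0,\infty). \tag{A}
\end{equation}

\section{Local heat flow dynamics and an algorithm for private release}

\subsection{The heat flow matrix on its own}

Without further processing, the walks offer only a weak form of protection.

\begin{proposition}\label{prop:raw}
The matrix $H$ is $(0,2Bt)$-private. If $p\ge2$ and $0<t<1$, it is not $(\eps,\delta)$-private for any finite $\eps$ and any $\delta<1-e^{-2Bt(1-t)}$.
\end{proposition}

For small $Bt$, this is asymptotically the guarantee that one would get by publishing each edge with probability $2Bt$.

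\subsection{A Potts model with random resolutions}

For a colouring $\chi$ of $V$, let $\cut_H(\chi)$ be the number of walks whose initial and terminal nodes have different colours. Algorithm~\ref{alg:release} favours colourings with a small cut, and discloses only some of the binary digits of each colour.

\begin{algorithm}[!ht]
\caption{Private release}\label{alg:release}
\begin{algorithmic}[1]
\Require Budget $\eps$; step count $N<\infty$; parameter $\psi\in[0,1]$; a large integer $B$
\State Generate $H$ with $B$ walks per node and $t=N/(B\la)$
\State $\gamma\gets\log\big(1+(1-1/k)\eps\la/(2N)\big)$; \ $K\gets$ the least power of $2$ that is $\ge k$
\State Draw i.i.d. uniform $U_v\in(0,1)$ for $v\in V$, and set $r_v\gets\min\{1,\psi/U_v\}$
\State $Q_v\gets$ the least power of $2$ that is $\ge k^{1-r_v}$
\State Draw $z\in\prod_v\Z_{Q_v}$ with probability proportional to $e^{-\gamma\mathcal E_H(z)}$, where
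\[
\mathcal E_H(z)=\min\{\cut_H(\chi):\ \chi\in\Z_K^V,\ \chi_v\equiv z_v \bmod Q_v\ \text{for all }v\}
\]
\State Publish $Z=(r_v,z_v)_{v\in V}$
\end{algorithmic}
\end{algorithm}

We say that a colour $c\in\Z_K$ \emph{matches} $v$ if $c\equiv z_v\bmod Q_v$. For $\psi=0$, the algorithm samples the ferromagnetic Potts model with $K$ colours on the multigraph defined by $H$. We always take $B\ge kN$, and large enough for Lemma~\ref{lem:private} to apply. Most of the walks then never move, and these contribute nothing to the step count.

\subsection{A thresholding estimator}

For orthogonal designs, the analyst guesses the colours of the active groups and lowers the threshold at the nodes that they match. The guess is selected by the usual device of splitting a Gaussian observation into two independent ones.

\begin{algorithm}[!ht]
\caption{Estimation from the release}\label{alg:estimate}
\begin{algorithmic}[1]
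\Require Release $Z$; $\bar y=X^\top y/(\sigma\sqrt n)$; a small $\zeta>0$
\State Draw $\xi'\sim N(0,I_p)$; \ $y'\gets\bar y+\zeta\xi'$; \ $y''\gets\bar y-\xi'/\zeta$
\For{$\cT\subset\Z_K$ with $|\cT|\le s$}
\State $\vartheta_v\gets\sqrt{2r_v\log k}$ if a colour of $\cT$ matches $v$, and $\vartheta_v\gets\sqrt{2\log k}$ otherwise
\State $b^{\cT}_v\gets y'_v\,\one\{|y'_v|>\sqrt{1+\zeta^2}\,\vartheta_v\}$ for all $v$
\EndFor
\State Return $\sigma b^{\hat\cT}/\sqrt n$, where $\hat\cT$ minimises $\|y''-b^{\cT}\|_2$
\end{algorithmic}
\end{algorithm}

\subsection{An energy--entropy perspective}

The following heuristic explains the design; the proofs do not rely on it. A fraction $x$ of the nodes of a group meets a fraction $x(2-x)$ of its edges. Those nodes can therefore carry $F(x)\,m\log k$ nats of information in total, where
\[
F(x)=gx(2-x).
\]
A node that carries $(1-r)\log k$ nats can be thresholded at $\sqrt{2r\log k}$. Since $\beta$ does not depend on the curator's coins, it pays to randomise $r$. The law $\P(r_v\ge r)=\psi/r$ on $[\psi,1]$, known in auction theory as the equal revenue distribution, makes all signal strengths in that range equally costly. Under this law, the best resolved fraction $x$ of a group needs $I_\psi(x)\,m\log k$ nats, where
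\[
I_\psi(x)=\int_{1-x}^1(1-\psi/u)_+\,du .
\]
The least $\psi$ for which $I_\psi\le F$ is $\Psi(g)$.

\section{Theoretical guarantees}

Recall that
\[
\Psi(g)=\sup_{0<x<1}\frac{x-gx(2-x)}{-\log(1-x)} .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, $X^\top X=nI_p$ and $\log s=o(\log k)$. Then
\[
\mathcal R(\eps,N)=\big(\Psi(g)+o(1)\big)\,\frac{2\sigma^2q\log k}{n}.
\]
The lower bound holds even if $\cG$ is replaced by the relabellings of any one of its members.
\end{theorem}

The function $\Psi$ is positive on $[0,1)$, vanishes on $[1,\infty)$, and is at most $(1-g)_+$. The inequality $-\log(1-x)\ge x+x^2/2$ gives $\Psi(g)=1-2g$ for $g\le1/4$. Numerically, $\Psi(1/2)\approx0.204$ and $\Psi(3/4)\approx0.069$.

Beyond the threshold we obtain the full benefit of the groups, without conditions on the design or on $s$.

\begin{theorem}\label{thm:group}
Assume \eqref{eq:A} with $g>1$ and $N<\infty$, and let $Z$ be the $\eps$-private output of Algorithm~\ref{alg:release} with $\psi=0$. For all large $k$, every design $X$ and every $1\le s\le k$, there is an estimator with
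\[
\sup_{G\in\cG}\sup_{\beta\in\Theta_s(G)}\E\,\frac1n\|X(\hat\beta-\beta)\|_2^2
\le\frac{C\sigma^2}{n}\Big(q+s\log\frac{ek}{s}+q\,e^{-N/120}\log k\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

Finally, we consider a more general curator, who knows all the degrees and makes \emph{probes}. A probe names a node, chosen in the light of all previous answers, and returns a uniformly random neighbour of it. Each jump of a walk costs one probe.

\begin{theorem}\label{thm:robust}
Let $G_*$ be a connected graph on $m\ge2$ nodes with maximum degree $d$, and let $\cG_*$ consist of the graphs on $V$ formed by $k$ disjoint copies of $G_*$. Let $Z$ be an $(\eps,\delta)$-private release that makes at most $Np$ probes in expectation on each $G\in\cG_*$. Suppose that the columns of $X$ have norm at most $\sqrt n$, that $k$ exceeds an absolute constant, and that
\[
s\le\sqrt k,\qquad \eps\le1,\qquad \delta\le \frac{k^{-1/10}}{d},\qquad N\log\Big(1+\frac{\eps d}{N}\Big)\le\frac{\log k}{1000}.
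\]
Then every estimator satisfies
\[
\sup_{G\in\cG_*}\sup_{\beta\in\Theta_s(G)}\E\|\hat\beta-\beta\|_2^2\ge\frac{\sigma^2q\log k}{160\,n}.
\]
\end{theorem}

All proofs are given in the appendix.

\section{Thresholds for typical clustered networks}

The class $\cG$ contains unions of cliques, with $\la=m$ and $\kappa=0$. By standard matrix concentration, it also contains with high probability the dense random clusters of \citet{GM22}, with $\la\asymp m$ and $\kappa\to0$, if they have a common size and edge probability and $m\gg\log k$. That work takes $k$ bounded in its examples. We let $k$ grow, since otherwise the lasso and group lasso rates have the same order. In this section we keep the assumptions of Theorem~\ref{thm:main}.

\subsection{Bounds on $\eps$ for given $N$}

The equation $\Gamma=g\log k$ reads
\[
\eps=\frac{2N}{\la}\big(k^{g/N}-1\big),
\]
and the transition is at $g=1$. With unrestricted access the critical budget is $2\log k/\la$. With $N=a\log k$ it is larger by the factor $a(e^{1/a}-1)$, which is about $1.7$ for $a=1$ and $13.4$ for $a=1/4$.

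\subsection{Bounds on $N$ for given $\eps$}

Suppose that $\eps=O(\log k/\la)$, the smallest order at which the network is of use. If $N=o(\log k)$, then $g=0$ and $\Psi(g)=1$. No choice of flow time, number of walks, private processing or penalty then improves on the lasso, even in the leading constant. When $m$ and $n$ are polynomial in $k$, the necessary order $\log k$ is that of the step count prescribed by \citet{GM22} for a single walk.

\section{Conclusion}

For well-connected groups and orthogonal designs with few active groups, we have found the exact asymptotic cost of keeping the network private, and its dependence on the length of the heat flow. Three questions remain open. The first is computational, since our procedures use exhaustive search and it is unclear whether the threshold $g=1$ can be reached in polynomial time. The second concerns the leading constant when $s$ is a power of $k$ or when $\delta>0$. The third concerns designs, such as the Gaussian Free Field, in which the covariates themselves carry information on the network.

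\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Generalities}

\subsection{The law of the walks}

Let $T_u$ be the total time that the $pB$ walks spend at $u$, and put $T_e=T_u+T_v$ for $e=uv$. Since $e^{-tL}$ is doubly stochastic, $\E T_u=Bt$. A walk crosses each incident edge at rate one. With respect to counting measure on the sequences of visited nodes and Lebesgue measure on the jump times, the trajectories therefore have density
\begin{equation}\label{eq:density}
\one\{\text{all jumps are along edges of }G\}\,\exp\Big(-\sum_{e\in G}T_e\Big).
\end{equation}
For $A\subset V$, let $\cut_H(A)$ count the walks with exactly one end in $A$. This is a sum of independent Bernoulli variables, and
\begin{equation}\label{eq:cutmean}
\E\,\cut_H(A)=2B\,\one_A^\top(I-e^{-tL})\one_A .
\end{equation}

\subsection{Privacy of the heat flow matrix}

\begin{proof}[Proof of Proposition~\ref{prop:raw}]
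Couple the walks on $G$ and $G+e$ so that they agree until one of them crosses $e$. This happens with probability at most $\E T_e=2Bt$, which proves the first claim.

For the second, let $G$ be disconnected, let $\cC$ be a component, and add one edge leaving $\cC$. The new Laplacian $L'$ satisfies $\one_\cC^\top L'\one_\cC=1$ and $\|L'\one_\cC\|_2^2=2$. By \eqref{eq:cutmean} and $1-e^{-x}\ge x-x^2/2$, the mean of $\cut_H(\cC)$ is now at least $2Bt(1-t)$. Hence the event $\cut_H(\cC)>0$ has probability at least $1-e^{-2Bt(1-t)}$, whereas it is impossible under $G$.
\end{proof}

\section{Theoretical analysis}

\subsection{Statements of auxiliary lemmas}

For $W\subset V$, let $G\setminus W$ be the graph on $V$ obtained by deleting every edge that meets $W$.

\begin{lemma}\label{lem:erase}
Assume \eqref{eq:A}, and let $Z$ be $\eps$-private with step count $N$. For each $G\in\cG$ there is an event $\Omega_G$ of probability $1-o(1)$, determined by the walks, such that for all $W\subset V$ and all measurable $E$,
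\[
\P_G(Z\in E,\ \Omega_G)\le k^{\,pF(|W|/p)+o(p)}\ \P_{G\setminus W}(Z\in E).
\]
The error terms are uniform in $G$, $W$, $E$ and the release.
\end{lemma}

\begin{lemma}\label{lem:private}
With its other parameters fixed, Algorithm~\ref{alg:release} is $\eps$-private for all sufficiently large $B$.
\end{lemma}

For a group $\cC$, let $c(\cC)$ be a colour that matches the largest number of its nodes, with ties broken by a fixed rule. We call the unmatched nodes \emph{dissenters}, and denote their number by $j(\cC)$.

\begin{lemma}\label{lem:order}
Assume \eqref{eq:A}, and fix $\psi$ such that $I_\psi<F$ on $(0,1]$. Then $\E j(\cC)=o(m)$, uniformly over $G\in\cG$ and its groups. If $\psi=0$, in which case the condition says that $g>1$, then for large $k$
\[
\E j(\cC)\le Cm\eta_0,\qquad \eta_0=\max\{e^{-N/120},k^{-1/4}\},
\]
with $C$ an absolute constant.
\end{lemma}

\subsection{Proofs of the lemmas}

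\begin{proof}[Proof of Lemma~\ref{lem:erase}]
Let $x=|W|/p$, let $E_W$ be the set of edges meeting $W$, and let $M=|E_W|$. All degrees are at most $(1+\kappa)\la$, and $\one_W^\top L\one_W\le(1+\kappa)\la\,px(1-x)$. Hence
\begin{equation}\label{eq:M}
M=\frac12\Big(\sum_{v\in W}\deg(v)+\one_W^\top L\one_W\Big)\le\frac{(1+\kappa)\la p}{2}\,x(2-x).
\end{equation}
Put $\tau=2N/\la$. If $\tau\ge\sqrt\eps$, which includes $N=\infty$, then $\Gamma\sim\eps\la/2$. In this case $M$ applications of the privacy inequality prove the lemma, with $\Omega_G$ the sure event. So assume that $\tau<\sqrt\eps$. We may also assume $Bt\la=N$, since longer walks can be truncated. Then $\tau=2Bt\to0$.

\emph{The event $\Omega_G$.} We have $(e^{-rL})_{uu}\le1/m+e^{-\la r}$. Independence of the walks, the Markov property and double stochasticity give
\[
\mathrm{Var}(T_u)\le2Bt\int_0^t(e^{-rL})_{uu}\,dr\le(Bt)^2\Big(\frac{2}{Bm}+\frac2N\Big).
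\]
By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:occ}
\sum_{e\in G}|T_e-\tau|\le2\la\sum_u|T_u-Bt|=o(pN).
\end{equation}
The number $J_W$ of jumps along $E_W$ has compensator $A_W=\sum_{e\in E_W}T_e\le2pN$. Thus $\E\exp(\alpha J_W-(e^\alpha-1)A_W)\le1$ for $\alpha>0$. Take $\alpha=N^{-1/2}$. By a union bound, with probability at least $1-2^pe^{-p}$,
\begin{equation}\label{eq:jumps}
J_W\le A_W+3p\sqrt N\qquad\text{for all }W.
\end{equation}
Let $\Omega_G$ be the event that \eqref{eq:occ} and \eqref{eq:jumps} hold, and let $D\le J_W$ be the number of edges of $E_W$ that are crossed. Since $\tau M=O(pN)$ and $\tau\to0$, on $\Omega_G$ we have
\begin{equation}\label{eq:typical}
D\le\tau M+o(pN),\qquad \sum_{e\in E_W\text{ uncrossed}}T_e\ge\tau(M-D)-o(pN)=\tau M-o(pN).
\end{equation}

\emph{An intermediate graph.} Put $\eps'=e^\eps-1$ and $\theta=\tau/(\tau+\eps')$. Form $G^\theta$ from $G$ by retaining each edge of $E_W$ independently with probability $\theta$. Let $\P^\theta$ be the law of the experiment on $G^\theta$, averaged over $G^\theta$. Privacy, applied once for each retained edge, gives
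\[
\P^\theta(Z\in E)\le(1+\theta\eps')^M\,\P_{G\setminus W}(Z\in E)\le e^{\theta\eps'M}\,\P_{G\setminus W}(Z\in E).
\]
By \eqref{eq:density} and convexity, the likelihood ratio of the trajectories is
\[
\frac{d\P^\theta}{d\P_G}=\theta^D\prod_{e\in E_W\text{ uncrossed}}\big(\theta+(1-\theta)e^{T_e}\big)
\ge\theta^D\exp\Big((1-\theta)\sum_{e\in E_W\text{ uncrossed}}T_e\Big).
\]
The law of $Z$ given the trajectories does not depend on the graph. Using \eqref{eq:typical} and $1-\theta\le\log(1/\theta)$, we obtain $\P_G(Z\in E,\Omega_G)\le e^{S}\,\P_{G\setminus W}(Z\in E)$ with
\[
S=\big(\tau M+o(pN)\big)\log(1/\theta)+M\big(\theta\eps'-(1-\theta)\tau\big).
\]
The last term vanishes by the choice of $\theta$. Finally, $\tau M\le(1+\kappa)pNx(2-x)$ by \eqref{eq:M}, and $N\log(1/\theta)\sim\Gamma$ because $\eps'\sim\eps$. Thus $S\le(pF(x)+o(p))\log k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
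Condition on $(r_v)$, which is independent of the graph, and fix an output $z$. Consider one walk, started at $v$, and fix the end points of the others. Moving its end point from $v$ to $w$ increases every value of $\mathcal E_H$ by $0$ or $1$. The weight of $z$ and the normalising constant are then both multiplied by factors in $[e^{-\gamma},1]$. So the probability of $z$ is multiplied by some $f(w)\in[e^{-\gamma},e^\gamma]$, with $f(v)=1$.

The rows of any Laplacian on $V$ have $\ell_1$ norm at most $2p$. For small $t$, uniformly in the graph and in $f$,
\[
\log(e^{-tL}f)(v)=t\sum_{w\sim v}(f(w)-1)+O(t^2p^2e^{2\gamma}).
\]
Adding or deleting an edge $e$ changes the first term by at most $t(e^\gamma-1)\one\{v\in e\}$. Now pass from one graph to the other one walk at a time. The log-probability of $z$ changes in total by at most
\[
2Bt(e^\gamma-1)+O(Bt^2p^3e^{2\gamma})=(1-1/k)\eps+O(Bt^2p^3e^{2\gamma}).
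\]
Since $Bt=N/\la$ is fixed, this is at most $\eps$ for large $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Walks stay in their groups, so the law of $z$ factorises over the groups and we may work within $\cC$. Fix $\eta\in(0,1)$. By the hypothesis and compactness,
\[
\Delta=\min_{0\le x\le1}\big[g\max\{\eta,x(2-x)\}-I_\psi(x)\big]>0 .
\]
Fix $\zeta\in(0,1)$ with $(4g+1)\zeta<\Delta/2$. Below, $c>0$ does not depend on $k$.

Since $t\la\le1/k$, \eqref{eq:cutmean} shows that for $A\subset\cC$ of size $\alpha m$,
\begin{equation}\label{eq:mean2}
\E\,\cut_H(A)=(2+o(1))Nm\,\alpha(1-\alpha).
\end{equation}
By Chernoff's inequality and a union bound over $2^m$ sets, with probability at least $1-e^{-cNm}$,
\begin{equation}\label{eq:expand}
\cut_H(A)\ge2Nm\big(\alpha(1-\alpha)-\zeta^2\big)\qquad\text{for all }A\subset\cC.
\end{equation}
By the Glivenko--Cantelli theorem, with probability $1-o(1)$,
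\begin{equation}\label{eq:GC}
\sum_{v\in A}(1-r_v)\le m\big(I_\psi(|A|/m)+\zeta\big)\qquad\text{for all }A\subset\cC.
\end{equation}
This holds surely when $\psi=0$. Assume both events.

Consider a value of $z$ with more than $\eta m$ dissenters, and a colouring $\chi$ attaining $\mathcal E_H(z)$. Each colour class of $\chi$ has size at most $(1-\eta)m$, since its colour matches all its nodes. Let $A$ be the union of the classes smaller than $\zeta m$, and let $x=|A|/m$. Merge these classes into bundles of size less than $2\zeta m$, all but at most one having size at least $\zeta m$. Merging cannot increase the cut. There are now at most $1+1/\zeta$ parts, whose relative sizes satisfy
\[
\sum_i\alpha_i^2\le2\zeta+(1-x)\min\{1-\eta,1-x\}.
\]
Summing \eqref{eq:expand} over the parts and dividing by two, we get
\[
\mathcal E_H(z)\ge Nm\big(\max\{\eta,x(2-x)\}-4\zeta\big).
\]
On the other hand, $z$ is determined by the large classes, their colours, and $(z_v)_{v\in A}$. By \eqref{eq:GC} and $Q_v\le2k^{1-r_v}$, the number of possibilities for a given $x$ is at most
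\[
(1+1/\zeta)^mK^{1/\zeta}\,2^mk^{m(I_\psi(x)+\zeta)}=k^{m(I_\psi(x)+\zeta+o(1))}.
\]
We have $\gamma N=(g+o(1))\log k$, and the normalising constant is at least one because $\mathcal E_H(0)=0$. These values of $z$ therefore have total probability at most $(m+1)k^{-m(\Delta/2-o(1))}\le k^{-cm}$. As $\eta$ is arbitrary, $\E j(\cC)=o(m)$.

Now let $\psi=0$, so that $\chi=z$. The above gives $\P(j(\cC)>m/10)\le e^{-cNm}+k^{-cm}$, which is at most $\eta_0$ for large $k$ because $m\to\infty$. Let $|A|=j$ with $\eta_0m<j\le m/10$. By \eqref{eq:mean2}, $\E\,\cut_H(A)\ge1.75Nj$, so that
\[
\P(\cut_H(A)<1.5Nj)\le e^{-Nj/60}\le\eta_0^{2j}.
\]
At most $K^{j+1}$ colourings have $A$ as their set of dissenters, and the normalising constant is at least $K$. When $\cut_H(A)\ge1.5Nj$, their probability is thus at most $K^je^{-1.5\gamma Nj}\le(2k^{-1/2})^j\le(2\eta_0^2)^j$. Since $\binom mj\le(e/\eta_0)^j$, we get $\P(j(\cC)=j)\le2(2e\eta_0)^j$. Summing over $j$ completes the proof.
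\end{proof}

\subsection{Proofs of the theorems}

In the proof of Theorem~\ref{thm:main}, sufficiency and scaling allow us to assume that $y\sim N(\beta,I_p)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that, along a subsequence, some release and estimator have worst-case risk at most $2\psi q\log k$, where $\psi>0$ is fixed. By convexity of the loss, we may take the estimator to be non-randomised. Fix $x\in(0,1)$. It suffices to prove that
\begin{equation}\label{eq:goal}
x+\psi\log(1-x)\le F(x).
\end{equation}
Put $\rho=1-F'(x)$. If $\rho\le0$, concavity gives $F(x)\ge xF'(x)\ge x$ and we are done. Otherwise fix $\eta\in(0,1)$ and an integer $R$, and set $a_l=l\rho/R$ and $u_l=2a_l\log k$ for $1\le l\le R$.

\emph{Step 1: many regression problems that share one release.}
Fix $G_0\in\cG$ and divide its groups into $\lceil k/s\rceil$ \emph{blocks} of at most $s$ groups. Let $\pi$ be a uniform permutation of $V$, and let $G$ join $v,w$ whenever $G_0$ joins $\pi(v),\pi(w)$. Let $b(v)$ be the block containing $\pi(v)$. Generate $Z$ from $G$. For each block $b$ and node $v$, put
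\[
Y_{bv}(u)=u\,\one\{b=b(v)\}+\xi_{bv}(u),
\]
where the $\xi_{bv}$ are independent Brownian motions, independent of all else. Then $Y_b(u_l)/\sqrt{u_l}$ is an observation from the model, and its mean $\sqrt{u_l}\,\one\{b(\cdot)=b\}$ lies in $\Theta_s(G)$. Define the lists
\[
\cL_l(v)=\big\{b:\ \hat\beta_v\big(Z,Y_b(u_l)/\sqrt{u_l}\big)\ge\eta\sqrt{u_l}\big\}.
\]
At each level $l$, the risks of these problems sum to at most $(2+o(1))\psi p\log k$. Omitting $b(v)$ from $\cL_l(v)$ costs at least $(1-\eta)^2u_l$, and each wrong entry costs at least $\eta^2u_l$. Therefore
\begin{equation}\label{eq:found}
\E\,\#\{v:b(v)\in\cL_l(v)\}\ge p\Big(1-\frac{\psi}{(1-\eta)^2a_l}\Big)_+-o(p),
\end{equation}
and $\E\sum_v|\cL_l(v)|=O(p)$. By Markov's inequality, the events
\[
\Omega_1=\Big\{\max_l\sum_v|\cL_l(v)|\le p\sqrt{\log k}\Big\},\qquad
\Omega_2=\Big\{\sum_v\max_l|\xi_{b(v)v}(u_l)|\le p(\log k)^{3/4}\Big\}
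\]
have probability $1-o(1)$. Let $\hat h(v)$ be the first $l$ with $b(v)\in\cL_l(v)$, or $\infty$ if there is none. Let $\hat W=\{v:\hat h(v)<\infty\}$.

\emph{Step 2: few nodes can be found early.}
We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:claim}
\sum_{v\in\hat W}(1-a_{\hat h(v)})\le p\big(F(|\hat W|/p)+\eta\big).
\end{equation}
Fix a map $h:V\to\{1,\dots,R,\infty\}$ and put $W=\{v:h(v)<\infty\}$. Let $E_h$ be the event that $\Omega_1$ holds and $b(v)\in\cL_{h(v)}(v)$ for all $v\in W$. Define a second law $\mathbb Q$ for $(\pi,Z,Y)$ by making two changes: $Z$ is generated from $G\setminus W$, and for $v\in W$ the drift of $Y_{b(v)v}$ begins only at time $u_{h(v)}$.

Given $\pi$, the release and $Y$ are independent under both laws. The likelihood ratio $d\P/d\mathbb Q$ of $Y$ is
\[
\exp\sum_{v\in W}\big(Y_{b(v)v}(u_{h(v)})-u_{h(v)}/2\big),
\]
which is at most $k^{\sum_{v\in W}a_{h(v)}+o(p)}$ on $\Omega_2$. Together with Lemma~\ref{lem:erase}, applied given $(\pi,Y)$, this yields
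\begin{equation}\label{eq:change}
\P(E_h\cap\Omega_G\cap\Omega_2)\le k^{\,pF(|W|/p)+\sum_{v\in W}a_{h(v)}+o(p)}\ \mathbb Q(E_h).
\end{equation}

Under $\mathbb Q$, condition on $Z$, on the driving Brownian motions, and on the values of $\pi$ outside $W$. These values determine $G\setminus W$, so $\pi|_W$ remains uniform over $|W|!$ bijections. The lists at level $l$ depend on $\pi|_W$ only through the nodes with $h(v)<l$. We may thus count the bijections in $E_h$ level by level. Given the earlier choices, a node with $h(v)=l$ has at most $q|\cL_l(v)|$ possible images. Moreover, the earlier choices are compatible with $\Omega_1$ only if
\[
\prod_{v:h(v)=l}|\cL_l(v)|\le\exp\Big(\sum_v|\cL_l(v)|\Big)\le e^{p\sqrt{\log k}}.
\]
Using $|W|!\ge p^{|W|}e^{-p}$ and $q/p=k^{-1+o(1)}$, we obtain
\[
\mathbb Q(E_h)\le\frac{q^{|W|}e^{Rp\sqrt{\log k}}}{|W|!}\le k^{-|W|+o(p)}.
\]
If $h$ violates \eqref{eq:claim}, the right side of \eqref{eq:change} is therefore at most $k^{-\eta p+o(p)}$. There are only $(R+1)^p=k^{o(p)}$ maps $h$, and $\{\hat h=h\}\cap\Omega_1\subset E_h$. This proves the claim.

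\emph{Step 3: averaging.}
Put $\hat x=|\hat W|/p$ and subtract $F'(x)|\hat W|$ from both sides of \eqref{eq:claim}. Concavity gives $F(\hat x)-\hat xF'(x)\le F(x)-xF'(x)$. Hence, with probability $1-o(1)$,
\[
\frac\rho R\sum_{l=1}^{R-1}\#\{v:\hat h(v)\le l\}=\sum_{v\in\hat W}(\rho-a_{\hat h(v)})\le p\big(F(x)-xF'(x)+\eta\big).
\]
The left side is always at most $p$. Take expectations and use \eqref{eq:found}. Letting $k\to\infty$, and then $\eta\to0$ and $R\to\infty$, we find that
\[
\int_0^\rho(1-\psi/a)_+\,da\le F(x)-xF'(x).
\]
The integral is the area of $\{(a,w)\in[0,\rho]\times[0,1]:aw\ge\psi\}$. It is therefore at least
\[
\int_{1-x}^1(\rho-\psi/w)\,dw=\rho x+\psi\log(1-x).
\]
Since $\rho=1-F'(x)$, this is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $N=\infty$, replace it by a finite value that tends to infinity fast enough to leave $g$ unchanged. If $g>0$, fix $\psi\in(\Psi(g),1)$. Then $I_\psi(x)=x+\psi\log(1-x)<F(x)$ on $(0,1-\psi]$. Beyond that interval $I_\psi$ is constant and $F$ increases, so Lemma~\ref{lem:order} applies. If $g=0$, take $\psi=1$; then $Q_v=1$ and there are no dissenters. In both cases the release is private by Lemma~\ref{lem:private}.

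Let $\cT_*$ be the set of colours $c(\cC)$ of the active groups, and put $b^*=b^{\cT_*}$. Write $y'=\beta+\varsigma\xi$, where $\varsigma^2=1+\zeta^2$ and $\xi\sim N(0,I_p)$ is independent of $Z$.

Suppose first that $v$ lies in an inactive group. Given the resolutions, the law of $z$ on that group is invariant under adding a common constant to all its coordinates. So $z_v$ is uniform and independent of $\cT_*$, and $v$ is matched with probability at most $s/Q_v\le sk^{r_v-1}$. Since $\E[\xi_v^2\one\{|\xi_v|>\vartheta\}]\le C(1+\vartheta)e^{-\vartheta^2/2}$, the inactive nodes contribute $O(p(s/k)\sqrt{\log k})=o(q\log k)$ to the risk of $b^*$.

For $v$ in an active group,
\[
(b^*_v-\beta_v)^2\le\varsigma^2\xi_v^2+\beta_v^2\,\one\{|\beta_v|\le\varsigma(\vartheta_v+|\xi_v|)\}.
\]
Given $Z$, this has mean $O(\log k)$, so the dissenters contribute $o(q\log k)$. For the other nodes $\vartheta_v=\sqrt{2r_v\log k}$. As $r_v\ge\psi$, the last term is then at most
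\[
\beta_v^2\,\one\{\beta_v^2\le2\varsigma^2\omega_v^2\,r_v\log k\},\qquad \omega_v=1+|\xi_v|/\sqrt{2\psi\log k}.
\]
Since $\P(r_v\ge r)\le\psi/r$ for every $r>0$, this has mean at most $2\psi\varsigma^2\,\E\omega_v^2\,\log k$, whatever the value of $\beta_v$. Altogether,
\[
\E\|b^*-\beta\|_2^2\le(1+o(1))\,2\psi\varsigma^2q\log k .
\]

It remains to account for the selection of $\hat\cT$. Let $\Xi$ be the maximum of $|\langle y''-\beta,b^\cT-b^*\rangle|/\|b^\cT-b^*\|_2$ over the at most $(K+1)^s$ candidates, with $0/0=0$. As $y''$ is independent of $(y',Z)$, we have $\E\Xi^2=O(s\log k)=o(q\log k)$ for fixed $\zeta$. The definition of $\hat\cT$ gives
\[
\|b^{\hat\cT}-\beta\|_2^2-\|b^*-\beta\|_2^2\le2\Xi\,\big(\|b^{\hat\cT}-\beta\|_2+\|b^*-\beta\|_2\big),
\]
so that $\|b^{\hat\cT}-\beta\|_2\le\|b^*-\beta\|_2+2\Xi$. Apply Minkowski's inequality, let $k\to\infty$, and then let $\zeta\to0$ and $\psi\to\Psi(g)$.
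\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
We use the model selection theorem of \citet{BM} in the following form. Given finitely many subspaces $\mathcal M_i\subset\mathbb R^n$ and weights $w_i\ge0$ with $\sum_ie^{-w_i}\le3$, there is a penalised least squares estimator $\hat f$, based on $y\sim N(f,\sigma^2I_n)$, such that $\E\|\hat f-f\|_2^2\le C\sigma^2(\dim\mathcal M_i+w_i+1)$ whenever $f\in\mathcal M_i$.

Condition on $Z$. For $\cT\subset\Z_K$ and $A\subset V$, take the span of the columns of $X$ indexed by $\{v:z_v\in\cT\}\cup A$, with weight
\[
w=\log\binom K{|\cT|}+|\cT|+\log\binom p{|A|}+|A|.
\]
Then $\sum e^{-w}\le(1-1/e)^{-2}<3$. The vector $X\beta$ lies in the subspace for which $\cT$ consists of the colours $c(\cC)$ of the active groups and $A$ consists of their dissenters.

As in the previous proof, an inactive node has its colour in $\cT$ with probability at most $s/K$. The expected dimension is thus at most $2q$. Lemma~\ref{lem:order} gives $\E|A|\le Cq\eta_0$. The function $a\mapsto a\log(ep/a)$ is concave and increasing on $[0,p]$, and $\eta_0\ge k^{-1/4}$. Hence
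\[
\E w\le C\big(s\log(ek/s)+q\eta_0\log k\big).
\]
Since $k^{-1/4}\log k$ is bounded, averaging over $Z$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Write $V=[m]\times[k]$, and call $\{a\}\times[k]$ a \emph{fibre}. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[k]$, and give the node $(a,i)$ the label $\pi_a(i)$. Let $G$ join two nodes if their labels agree and their fibres are adjacent in $G_*$. Choose $s$ active labels uniformly, and let $S$ be the set of nodes carrying them. Put $\beta=\mu\one_S$, where $\mu^2=\sigma^2\log k/(4n)$.

Suppose that the Bayes risk is less than $\mu^2q/40$. Then $\hat S=\{v:\hat\beta_v\ge\mu/2\}$ satisfies $\E|\hat S\triangle S|\le q/10$. Draw $v$ uniformly from $S$. Draw $w$ uniformly from the $k-s+1$ nodes of the same fibre that lie outside $S\setminus\{v\}$. Let $E$ be the event that $v\in\hat S$ and that $\hat S$ has at most $11s$ nodes in this fibre. The fibre is uniform and independent of $\hat S$, so Markov's inequality gives $\P(E)\ge0.8$.

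Let $D$ count the probes that cross an edge incident to $v$ or $w$. Given $G$ and the curator's run, each of $v$ and $w$ is uniform on $V$. Thus $\E D\le4N$, and
\[
\P(E,\ D\le40N)\ge0.7 .
\]

Let $G'$ be obtained by exchanging the labels of $v$ and $w$. For each of the at most $d$ adjacent fibres, this exchanges the neighbours of $v$ and $w$ in that fibre, which changes at most four edges. Form a random hybrid graph by omitting each of these exchanges independently with probability $\theta=N/(N+\eps d)$, and let $J$ be the number omitted. In all these graphs the degrees agree, and a probe amounts to choosing a uniform adjacent fibre. Couple these choices and the curator's coins. A given run on $G$ is then reproduced on the hybrid with probability at least $\theta^D$.

The hybrid differs from $G'$ in at most $4J$ edges. Let $\P'$ denote the experiment in which $Z$ is generated from $G'$ and $y$ is unchanged. Applying privacy $4J$ times, conditionally on the labels, $S$, $v$, $w$, $y$ and the hybrid, we get
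\[
0.7\le\theta^{-40N}\,\E e^{4\eps J}\,\big(\P'(E)+4d\delta\big),
\]
where we may replace $J$ by a Binomial$(d,\theta)$ variable. As $\eps\le1$, we have $\E e^{4\eps J}\le e^{54\theta\eps d}$, and $\theta\eps d=N(1-\theta)\le N\log(1/\theta)$. The prefactor is therefore at most $\theta^{-94N}\le k^{0.094}$. Since $d\delta\le k^{-0.1}$, it follows that $\P'(E)\ge0.6\,k^{-0.094}$ for large $k$.

Finally, let $\P''$ be obtained from $\P'$ by replacing $\beta$ with $\beta-\mu e_v$. Given the exchanged labelling, the active labels and $w$, the law of $(Z,y)$ under $\P''$ does not depend on $v$, and $v$ is uniform over $k-s+1$ nodes of the fibre. Hence $\P''(E)\le11s/(k-s+1)$. The likelihood ratio $d\P'/d\P''$ has second moment at most $e^{n\mu^2/\sigma^2}=k^{1/4}$. By the Cauchy--Schwarz inequality, $\P'(E)=O(k^{-1/8})$, which is a contradiction for large $k$.
\end{proof}

\end{document}
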